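# Theory Recovery: A Short Proof of the Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper re-examines the bound of Parson, Khan and Muggleton for *theory recovery*: a learner whose background knowledge lacks $k$ bits has expected error at most $(1.51+2\ln m+k\ln 2)/m$ after $m$ examples. A self-contained proof of a few lines is given. It bounds the error of each hypothesis in terms of the probability that the learner outputs it, and then averages. No accuracy threshold, union bound, integration or optimisation of parameters is needed. The same lines improve $2\ln m$ to $\ln m$.

## 1 Introduction

In [7], Parson, Khan and Muggleton studied an Inductive Logic Programming (ILP) learner whose background knowledge lacks some predicate definitions. Such a learner needs longer descriptions for some hypotheses, so its prior differs from the distribution that generates the target. Their main theorem extends a bound of Muggleton [6] for the correct prior. It says that $k$ missing bits add $(k\ln 2)/m$ to that bound.

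The proof in [7] follows the Occam argument of Blumer et al. [1]. One fixes an accuracy $\epsilon$, bounds the probability that some hypothesis with larger error is consistent with the examples, and converts the result into a bound on expected error. An alternative is to use bounds in terms of mutual information, such as those of Manoj and Srebro [5] and Harel et al. [4].

We work directly with the distribution of the learner's output. For a fixed target, a consistent learner outputs a hypothesis of error $r$ with probability $p\le e^{-mr}$. Read backwards, this says $mr\le\ln(1/p)$. The average of $\ln(1/p)$ over $n$ possible outputs is at most $\ln n$. It then remains only to bound the probability that the target lies outside the set searched, which is a telescoping sum.

Section 2 sets out the model and the bound. The whole proof consists of Lemma 1 in that section and Appendix A. Section 3 compares it with earlier arguments and records a refinement, and Section 4 concludes. Appendix B shows why the set of hypotheses searched must be specified with care.

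## 2 An Error Bound for Theory Recovery

Subsection 2.1 recalls the setting in which teacher and learner share a prior. Subsection 2.2 treats missing background knowledge.

### 2.1 Correct Prior

**The Model.** Let $X$ be a countable instance space with a distribution $D_X$. Let $\mathcal H=\{H_1,H_2,\ldots\}\subseteq 2^X$ be a hypothesis space that includes the finite subsets of $X$. The teacher draws a target $T$ from the prior

$$D_{\mathcal T}(H_i)=\frac{a}{i^2},\qquad a=\frac{6}{\pi^2}.$$

The sample $E$ consists of $m\ge1$ instances drawn from $D_X$, independently of each other and of $T$, and labelled by membership of $T$. A hypothesis is *consistent* with $E$ if it agrees with every label. Its error is

$$\mathit{Error}(H,T)=D_X(H\setminus T)+D_X(T\setminus H).$$

The learner $L$ has a prior $D_{\mathcal L}$ and a finite *search set* $S\subseteq\mathcal H$. It returns a consistent member of $S$ of greatest $D_{\mathcal L}$-probability, breaking ties by any rule. If $S$ has no consistent member, it returns the set $H_E$ of positive examples. We write $EE(m)$ for the expectation of $\mathit{Error}(L(E),T)$ over $T$ and $E$.

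**Expected Error.** The following result is quoted for comparison. We do not use it, and it follows from the case $k=0$ of Theorem 2.

**Theorem 1 (Muggleton [6]).** *If $D_{\mathcal L}=D_{\mathcal T}$ and $S=\{H_i:i\le am\}$, then $EE(m)\le(1.51+2\ln m)/m$.*

### 2.2 Incorrect Prior

**The Model with Missing Predicates.** In [7], $D_{\mathcal L}$ is induced by the learner's hypothesis language. Adding predicate definitions with information content at most $k\ge0$ bits would turn it into $D_{\mathcal T}$. The numerical meaning given there to this assumption is that the description length $-\log_2D_{\mathcal L}(H)$ exceeds $-\log_2D_{\mathcal T}(H)$ by at most $k$. Equivalently,

$$D_{\mathcal T}(H)\le 2^kD_{\mathcal L}(H)\qquad\text{for all }H\in\mathcal H.\tag{1}$$

Let $H'_1,H'_2,\ldots$ list $\mathcal H$ in order of non-increasing $D_{\mathcal L}$-probability.

The statement and the proof of the main theorem in [7] use different search sets. We cover both.

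- **Case (A).** $S=\{H_i:i\le am\}$. This is the learner in the statement of [7, Theorem 2].
- **Case (B).** $S=\{H'_j:j\le 2^kam\}$, with $D_{\mathcal L}(H'_j)=a/j^2$. This is the learner analysed in [7, Appendix C]. The form of $D_{\mathcal L}$ is the one assumed in [7] when comparing the two orderings.

**Lemma 1.** *Fix a target $T$. Suppose that, on samples labelled by $T$, a learner always returns a consistent hypothesis and has at most $n$ possible outputs. Then its expected error is at most $(\ln n)/m$.*

*Proof.* Let $p_H$ be the probability that the output is $H$. The learner returns $H$ only if $H$ agrees with $T$ on all $m$ instances, so

$$p_H\le(1-\mathit{Error}(H,T))^m\le e^{-m\,\mathit{Error}(H,T)}.$$

Take logarithms and average over the $H$ with $p_H>0$. By concavity of the logarithm,

$$m\sum_Hp_H\,\mathit{Error}(H,T)\;\le\;\sum_Hp_H\ln\frac1{p_H}\;\le\;\ln\sum_H\frac{p_H}{p_H}\;\le\;\ln n.\qquad\square$$

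**Expected Error.**

**Theorem 2.** *In both cases (A) and (B), for every $m\ge1$,*

$$EE(m)\le\frac{1.51+\ln m+k\ln2}{m}.\tag{2}$$

*In particular, the bound of [7, Theorem 2] holds:*

$$EE(m)\le\frac{1.51+2\ln m+k\ln2}{m}.\tag{3}$$

*Proof.* See Appendix A.

## 3 Discussion

### 3.1 Earlier Arguments

We know of three earlier routes to (3). The first is the published proof. The other two are general results that could take the place of Lemma 1. Like our proof, all three need a bound on $\Pr(T\notin S)$.

**The original proof.** The argument of [7] first proves a lemma comparing the positions of a hypothesis in the two orderings. It then divides the samples according to whether the error exceeds $\epsilon$, and applies a union bound to reach $\epsilon+ne^{-\epsilon m}+2^ka/n$. Finally it chooses $\epsilon$ and $n$ by partial differentiation. None of these steps occurs here.

**Integrating the Occam bound.** One can prove $\Pr(\mathit{Error}>\epsilon)\le ne^{-\epsilon m}$ by a union bound, truncate the right side at $1$, and integrate over $\epsilon$. This gives the textbook estimate $(1+\ln n)/m$ [3, Theorem 12.1]. Lemma 1 has no intermediate tail bound, truncation point or integral, and it gives a smaller value.

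**Mutual information.** The closest result to Lemma 1 is [5, Lemma 4.1]; see also [4, Lemma C.2]. For a consistent learner with expected error $\bar r$ on a fixed target, it gives $-m\ln(1-\bar r)\le I(E;L(E))$, with information measured in nats. This implies Lemma 1, so the statement of that lemma is not new. The proof in [5] uses superadditivity of mutual information over independent examples, a variational lower bound with a chosen conditional distribution, and Jensen's inequality. Of these, we need only Jensen's inequality.

Our ingredients are classical too. The probability $(1-\mathit{Error})^m$ of consistency is the starting point of [1]. The last step of Lemma 1 is the usual bound on the entropy of a distribution on $n$ points. Using Jensen's inequality to avoid integrating a tail is familiar from maximal inequalities [2, Section 2.5]. What we offer is the direct combination of these facts, which may well be folklore, and the resulting proof of the theory recovery bound.

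### 3.2 Removing the Logarithm

The proof of Theorem 2 allows any consistent choice from $S$. Using the learner's preference for probable hypotheses removes $\ln m$ altogether. This is an instance of the familiar rate for minimum description length learning, namely description length divided by sample size (see the introduction of [5]).

**Corollary 1.** *In both cases (A) and (B), $EE(m)\le(3.64+k\ln2)/m$.*

*Proof.* If $T\in S$, every output $H$ satisfies $D_{\mathcal L}(H)\ge D_{\mathcal L}(T)$. The number of such hypotheses is at most $1/D_{\mathcal L}(T)$, which by (1) is at most $2^k/D_{\mathcal T}(T)$. Apply Lemma 1 with this number for each $T\in S$, and use (4) below for the remaining targets. This gives

$$m\,EE(m)\le2+\sum_{i\ge1}\frac a{i^2}\ln\frac{2^ki^2}{a}=2+k\ln2-\ln a+2a\sum_{i\ge1}\frac{\ln i}{i^2}.$$

The last sum is $-\zeta'(2)=0.9375\ldots$, so the right side is less than $3.64+k\ln2$. $\square$

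## 4 Conclusions

The theory recovery bound is the sum of two costs. Targets inside a search set of size at most $2^kam$ contribute at most $\ln(2^kam)/m$, and targets outside it contribute at most $2/m$. This accounts for the term $k\ln2$, and for the constant $1.51$, which is $2+\ln a$ rounded up.

Like the theorem of [7], our proof concerns samples with both positive and negative labels. It would be natural to seek an equally short treatment of the positive-only setting of [6] under an incorrect prior.

## A Proof of Theorem 2

*Proof.* In case (A) put $c=1$ and $F_j=H_j$. In case (B) put $c=2^k$ and $F_j=H'_j$. Let $n=cam$, which need not be an integer. In both cases $S=\{F_j:j\le n\}$ and $D_{\mathcal T}(F_j)\le ca/j^2$, using (1) in case (B). Since $1/j^2\le2/j-2/(j+1)$ for $j\ge1$,

$$\Pr(T\notin S)\le ca\sum_{j>n}\Bigl(\frac2j-\frac2{j+1}\Bigr)\le\frac{2ca}{n}=\frac2m.\tag{4}$$

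For $m=1$ the right side of (2) exceeds $1$, so we may assume $m\ge2$, and hence $n>1$. If $T\in S$, then $S$ always has a consistent member, namely $T$. The learner therefore returns a consistent member of $S$, and Lemma 1 applies. If $T\notin S$, the error is at most $1$. Since $2+\ln a=1.502\ldots$ and $c\le2^k$,

$$EE(m)\le\frac{\ln n}{m}+\frac2m=\frac{2+\ln a+\ln m+\ln c}{m}\le\frac{1.51+\ln m+k\ln2}{m}.\qquad\square$$

## B The Choice of Search Set

One might try to combine the ordering of case (B) with the cut-off of case (A), taking $S=\{H'_j:j\le am\}$. For this learner (3) can fail even though (1) holds.

Take $m=128$ and $k=14$. Let $\mathcal H$ consist of the finite subsets of $X=\mathbb N$, and let $D_X$ be uniform on a set $U$ of $256$ points. Order $\mathcal H$ so that $H_1=U$ and $H_2,\ldots,H_{128}$ are disjoint from $U$. Obtain the learner's ordering by exchanging $H_1$ and $H_{128}$, and put $D_{\mathcal L}(H'_j)=a/j^2$. Then (1) holds, because $128^2=2^{14}$.

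With probability $a$ the target is $U$, and every example is then positive. Since $am<128$, every member of $S$ is disjoint from $U$ and so is inconsistent. The learner returns $H_E$, which contains at most half of $U$. Thus $EE(m)\ge a/2>0.30$, whereas the right side of (3) is $(1.51+28\ln2)/128<0.17$.
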